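# When History Can Replace Sensors: Dimension-Free Loss Bounds and a Cryptographic Hardness Threshold for Lipschitz Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Policies with unreliable sensors use history to fill in missing readings. We ask how well this can work in high-dimensional nonlinear systems. We consider known dynamics on $[-1,1]^d$ that are $\lambda$-Lipschitz, $\lambda>1$, up to a disturbance of size $\sigma\le1$ per coordinate. Each coordinate has an exact sensor which, whatever the past, is down with probability at most $q<1$.

For conditionally independent sensors, imputation from a long enough window has error $O(\sigma^{\min\{1,\alpha\}})$ per sensor, where $\alpha=\log(1/q)/\log\lambda$, with an extra logarithm at $\alpha=1$. Neither the constant nor the window depends on $d$. The rate is optimal over time-varying dynamics, and it bounds the reward loss when the policy and its $Q$-function are Lipschitz. Accurate imputation at small noise is therefore statistically possible for every $q<1$.

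Computation imposes a threshold. A simple recurrent observer has error growth factor at most $\lambda\sqrt q$. For independent Markov sensors, and assuming one-way functions secure against circuits, no polynomial-size agent guarantees a smaller factor, even for explicitly given noiseless dynamics. The classical critical value $\lambda^2q=1$ of intermittent Kalman filtering is thus the worst-case boundary of efficient nonlinear imputation.

## 1 Introduction

A controller that loses a sensor can often infer the reading from earlier observations. Vogt-Lowell et al. (2026) demonstrate this for sequence-based PPO agents under persistent, correlated failures. Their theorem, however, concerns a memoryless policy that receives zeros in place of missing readings, and its bound does not improve with context. It leaves open how much reward history can recover, and whether a network of reasonable size can recover it.

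For one unstable coordinate the answer is elementary. An outage of length $k$ has probability about $q^k$ and amplifies a disturbance by $\lambda^k$. With many coupled coordinates this calculation no longer applies. The sensors may almost never be up together, and at every step the dynamics can spread the error of the failed sensors over all the others.

We treat known $\lambda$-Lipschitz dynamics with one exact sensor per coordinate. Our results are the following.

- *Dimension-free robustness.* For bounded states and conditionally independent failures, the one-coordinate error rate holds in every dimension and under every coupling (Theorem 5.4). Failures may depend on the state, and no mixing or stability is required. The rate is optimal up to a constant over time-varying systems (Theorem 5.5).
- *A computational threshold.* For independent Markov sensors, and assuming one-way functions secure against circuits, the best worst-case error growth factor of polynomial-size agents is exactly $\lambda\sqrt q$ (Theorem 5.6). When $\lambda^2q>1$, there are noiseless tasks in which a short window nearly determines the state, yet every efficient agent loses a constant reward per step.
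- *The price of correlation.* When $\lambda^2q>1$, dependence within groups of $g$ sensors multiplies the effective noise level by at most $g^{1/\alpha-1/2}$. For $\sigma\le g^{-1/\alpha}$, a time-varying system attains the resulting loss up to a logarithm (Theorems 5.4 and 5.5).
- *An exact worst case.* On $\mathbb R^d$, with a known initial state, additive Gaussian noise and exogenous Markov sensors, the decoupled system $x\mapsto\lambda x$ leaves the most posterior uncertainty at every resolution (Theorem 5.8).

## 2 Related Work

**Missing observations in RL.** Chen et al. (2023) and Wendland et al. (2026) study learning with missing states or features. Bozkurt et al. (2026) bound the loss of certainty-equivalent policies in terms of the state estimation error, which is the quantity we determine. Park and Tu (2026) bound the cost of truncating the context in nonlinear prediction. Their benchmark is the full-history predictor, whereas ours is full observation.

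**Intermittent filtering.** For a scalar linear system, the mean squared error is bounded exactly when $\lambda^2q<1$ (Sinopoli et al., 2004; Huang and Dey, 2007). Other moments have other critical values, and the error has a power-law tail (Censi, 2009; Mo and Sinopoli, 2012). The exponent $\alpha$ comes from this linear theory. Our contribution is to prove it uniformly over nonlinear systems and dimensions.

For nonlinear systems, Diwadkar and Vaidya (2013) give necessary conditions for observers whose gain ignores the erasure history. Sanz-Alonso and Stuart (2015) deduce filter accuracy from a contracting observer, which we do not assume. Choi (2026) proves embedding theorems under coordinate erasure, with conditioning bounds that depend on the coherence and covering numbers of the particular system.

**Tools.** Our upper bounds combine the entropic Kneser–Poulsen theorem (Aishwarya and Li, 2024) with the chain-rule argument behind Shearer's inequality (Chung et al., 1986). The passage from information to error follows Haussler and Opper (1997) and Zhang (2006), with a symmetry argument for posterior sampling as in Jalal et al. (2021).

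**Computational hardness.** Gupta et al. (2024) derive hardness of static posterior sampling from one-way functions. Our construction uses wiretap coding (Ozarow and Wyner, 1984) and the extract-then-expand pattern of leakage-resilient ciphers (Dziembowski and Pietrzak, 2008). The new step is to realize them with the optimal Lipschitz constant. We know of no earlier result that identifies the Kalman critical value as a computational threshold.

## 3 Sensor Failure Model

At time $t$ the state $S_t\in[-1,1]^d$ is generated, and then a mask $M_t\in\{0,1\}^d$ is drawn. The agent sees $Y_t=(M_t,M_t\odot S_t)$ and chooses $a_t$. It does not observe rewards. Let $\mathcal F_t$ contain everything generated before $M_t$, including $S_t$ and any earlier hidden failure variables.

Fix $0<q<1$ and $1\le g\le d$. The masks form a **$(q,g)$-process** if, under every agent:

1. $\mathbb P(M_{t,i}=0\mid\mathcal F_t)\le q$ for all $t$ and $i$.
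2. For some fixed partition of the sensors into groups of size at most $g$, the masks of different groups are independent given $\mathcal F_t$.

The second condition is vacuous for $g=d$. The stationary two-layer model of Vogt-Lowell et al. (2026), with largest group size $g$, is such a process with
$$1-q=\min\{p_{\rm recover},1-p_{\rm fail}\}\cdot\min\{p^{\rm group}_{\rm recover},1-p^{\rm group}_{\rm fail}\},$$
provided this number lies in $(0,1)$.

Our lower bounds use **$q$-chains**. A $q$-chain is a stationary two-state Markov chain with $p_{\rm recover}=1-q$ and $0<p_{\rm fail}\le q$, independent of the system's and the agent's randomness. If $u$ is its stationary down-probability, it is down at $k$ given consecutive times with probability $uq^{k-1}$. We speak of **independent Markov sensors** when the sensors follow i.i.d. $q$-chains. They form a $(q,1)$-process.

## 4 Sequence-based Agents

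Let $\pi$ be a policy for the fully observed problem. The two agents below form an estimate $\hat S_t$ and draw $a_t\sim\pi(\cdot\mid\hat S_t)$.

### 4.1 Window-based agent

The context $H^L_t$ consists of the last $L_t=\min\{L,t+1\}$ observations and the actions between them. **Posterior imputation** draws $\hat S_t$ afresh from the conditional law of $S_t$ given $H_t^L$. This law is taken in the closed loop and is well defined by induction on $t$. Sampling from it need not be efficient.

### 4.2 Recurrent agent

Given a dynamics model $f_t$, **direct insertion** predicts the state and overwrites the observed coordinates:
$$\hat S_t=M_t\odot S_t+(1-M_t)\odot f_{t-1}(\hat S_{t-1},a_{t-1}).$$
At time $0$ the prediction is a fixed point $s_0$ of the cube. This is a classical data assimilation scheme (see Hayden et al., 2011). It uses one model evaluation per step.

### 4.3 Efficient agents

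A family of agents indexed by $d$ is **efficient** if its actions up to time $t$ are computed from the observations by a randomized Boolean circuit of size polynomial in $d$ and $t$. The circuit may depend arbitrarily on the environment. This covers Transformers, RNNs and state space models of polynomial size and precision, however they are trained.

## 5 Theory

We consider an MDP with bounded rewards, discount $0<\gamma<1$ and possibly time-varying transitions. The value functions of $\pi$ under full observation are $V_t^\pi$ and $Q_t^\pi$. We write $|\cdot|$ for the Euclidean norm.

**Assumption 5.1 (Lipschitz dynamics).** There are $\lambda>1$, $\sigma\ge0$ and measurable maps $f_t$ into $[-1,1]^d$ such that
$$|f_t(x,a)-f_t(x',a)|\le\lambda|x-x'|,\qquad \mathbb E\big[|S_{t+1}-f_t(S_t,a_t)|^2\mid S_t,a_t\big]\le\sigma^2d.$$

The disturbance may be biased, state-dependent and correlated across coordinates. The next two assumptions are those of Vogt-Lowell et al. (2026). We use them only to convert estimation error into reward.

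**Assumption 5.2 (Policy smoothness).** $W_1(\pi(\cdot\mid x),\pi(\cdot\mid x'))\le L_\pi\|x-x'\|_1$.

**Assumption 5.3 (Critic smoothness).** Each $Q_t^\pi(x,\cdot)$ is $L_Q$-Lipschitz in the norm that defines $W_1$.

**Loss variables.** The error per sensor and the reward degradation are
$$\ell_t=\tfrac1d\,\mathbb E\|S_t-\hat S_t\|_1,\qquad D=\mathbb EV_0^\pi(S_0)-\mathbb E\sum_{t\ge0}\gamma^tr(S_t,a_t).$$

In a **tracking task**, actions lie in $[-1,1]^d$ and do not affect the state, the reward is $r(x,a)=-\|x-a\|_1/d$, and $\pi$ plays $a=x$. Assumptions 5.2 and 5.3 then hold with $L_QL_\pi=1/d$. For an arbitrary agent in such a task we set $\hat S_t=a_t$, so that $D=\sum_t\gamma^t\ell_t$.

Define
$$\alpha=\frac{\log(1/q)}{\log\lambda},\qquad\beta=\min\{\alpha,2\},\qquad\sigma_g=\sigma g^{1/\beta-1/2}.$$
Thus $\alpha<2$ exactly when $\lambda^2q>1$. Let $\Phi(0)=0$, let $\Phi(x)=1$ for $x>1$, and for $0<x\le1$ let
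$$\Phi(x)=\begin{cases}x,&\alpha>1,\\ x\log(e/x),&\alpha=1,\\ x^\alpha,&\alpha<1.\end{cases}$$
Constants $C$ depend only on $\lambda$ and $q$. Constants $c>0$ may also depend on $u$, and in Theorem 5.6 on $\theta$.

**Theorem 5.4 (Dimension-free degradation bound).** *Suppose Assumption 5.1 holds, the masks form a $(q,g)$-process, and $\alpha\ne2$. For every initial law, every $L\ge1$ and every $t\ge0$, posterior imputation satisfies*
$$\ell_t\le C\big(\Phi(\sigma_g)+gL_tq^{L_t}\big).$$
*If Assumptions 5.2 and 5.3 also hold, then*
$$D\le C\,L_QL_\pi d\left(\frac{\Phi(\sigma_g)+gLq^L}{1-\gamma}+\log(2g)\right).$$

If $\alpha=2$, the theorem applies after a slight increase of $\lambda$. For $g=1$ this changes only the constant.

**Theorem 5.5 (Statistical lower bounds).** *In each case below there is a time-varying tracking task satisfying Assumption 5.1 in which the bound holds for every agent, with unlimited memory and computation.*

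*(i) For any $d$, any $0<\sigma\le1$ and independent Markov sensors,*
$$\ell_t\ge c\,\Phi(\sigma)\qquad\text{for all }t\ge1+\log_\lambda(1/\sigma).$$

*(ii) Let $\alpha<2$, let $g\ge4$ be a power of two, and let $0<\sigma\le g^{-1/\alpha}$ and $d=2g$. Take $g+1$ i.i.d. $q$-chains, one for each of the first $g$ sensors and one shared by the rest. Then*
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\ell_t\ge\frac{c\,\Phi(\sigma_g)}{\log(2/\sigma)}.$$

**Theorem 5.6 (Optimal growth factor of efficient agents).** *Let $\theta_*=\lambda\sqrt q$.*

*(a) Suppose Assumption 5.1 holds, the masks form a $(q,d)$-process, and $\mathbb E|S_0-s_0|^2\le\varepsilon^2d$. Then direct insertion satisfies*
$$\ell_t\le\varepsilon\theta_*^t+\sigma\sum_{j=0}^{t-1}\theta_*^j.$$

*(b) Assume that one-way functions secure against polynomial-size circuits exist. Take independent Markov sensors and any $0<\theta<\theta_*$. For all large multiples $d$ of a fixed integer, there are $\lambda$-Lipschitz maps $F_d:[-1,1]^d\to[-1,1]^d$, computable to any precision in polynomial time from a polynomial-size description, with the following property.*

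*For each rational $\varepsilon\in(0,1]$ there is an efficiently samplable initial law, within $\varepsilon$ of a known point in every coordinate, for which all states of $S_{t+1}=F_d(S_t)$ are rational. In the resulting tracking task, for every efficient agent, every polynomial $T$ and all large such $d$,*
$$\ell_t\ge c\min\{1,\varepsilon\theta^t\}\qquad\text{for all }t\le T(d).$$

**Corollary 5.7 (Threshold).** *Take independent Markov sensors.*

- *If $\lambda^2q<1$, direct insertion has $\limsup_t\ell_t\le\sigma/(1-\lambda\sqrt q)$ in every system satisfying Assumption 5.1.*
- *If $\lambda^2q>1$ and the one-way functions of Theorem 5.6 exist, there is a family of noiseless, time-invariant, explicitly given $\lambda$-Lipschitz tracking tasks with the following gap. For fixed $\gamma$, every efficient agent has $(1-\gamma)D\ge c$ for large $d$, while posterior imputation has $(1-\gamma)D\le C(Lq^L+1-\gamma)$.*

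Our last result shows exactly why coupling does no statistical harm. For a random vector $X\in\mathbb R^d$, side information $V$ and $s>0$, define the **uncertainty at resolution $s$** as the conditional mutual information
$$\mathcal I_s(X\mid V)=I(X;X+sG\mid V),$$
where $G\sim N(0,I_d)$ is independent of everything else.

**Theorem 5.8 (The decoupled linear system is the worst case).** *On $\mathbb R^d$, let $S_0$ be deterministic and $S_{t+1}=f_t(S_t,a_t)+\sigma W_{t+1}$. Here the $W_t$ are i.i.d. standard Gaussian and each $f_t(\cdot,a)$ is $\lambda$-Lipschitz. Let the masks form a $(q,d)$-process, independent of the noise and of the agent's randomness, with $\mathbb P(M_{t,i}=0)\le u$. Put $v_k=\sigma^2\sum_{j=0}^{k-1}\lambda^{2j}$, with $v_0=0$. For every agent and all $s>0$ and $t\ge0$, the full history $H_t$ satisfies*
$$\mathcal I_s(S_t\mid H_t)\le\frac{ud}2\sum_{k=1}^tq^{k-1}\log\frac{s^2+v_k}{s^2+v_{k-1}}.$$
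*Equality holds when $f_t(x,a)=\lambda x$ and each sensor follows a $q$-chain with down-probability $u$.*

**Interpretation of the bounds.** A Lipschitz map can move uncertainty between coordinates and stretch its scale by $\lambda$, but it cannot create uncertainty. Each mask removes at least a fraction $1-q$ of it, wherever it sits. This is why the statistical error vanishes with $\sigma$ for every $q<1$, and why a window $L=O(\log(2g/\sigma))$ suffices in Theorem 5.4 for $0<\sigma\le1$.

A pseudorandom generator, by contrast, can replenish the uncertainty that an efficient agent perceives. The remaining constraint is the Euclidean size of the error, which the dynamics multiply by $\lambda$ and the mask by $\sqrt q$.

**Dependence on the mask process.** The mean bound of Vogt-Lowell et al. (2026) involves only marginal availabilities. The best achievable loss with history depends on more. Take $\sigma=g^{-1/\alpha}$ in Theorem 5.5(ii). Every agent has average loss at least $c\,\Phi(g^{-1/2})/\log g$. If the sensors are made independent, with each sensor's own process unchanged, Theorem 5.4 gives loss at most $C\,\Phi(g^{-1/\alpha})$ in the same task. The ratio grows as a power of $g$.

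## 6 Discussion

Vogt-Lowell et al. (2026) find that Transformers outperform recurrent agents under sensor failure. Under its cryptographic assumption, Theorem 5.6 limits how this can be explained. Over all Lipschitz systems with independent Markov sensors, no efficient architecture has a better worst-case growth factor than a recurrent observer with $d$ state variables and an accurate model. An advantage of attention must come from elsewhere, such as easier learning, lower-order factors or additional structure in the task.

The results have several limits.

- They assume known dynamics, exact sensors and a global Lipschitz constant, and they do not analyze PPO training.
- The hard systems are constructed for the purpose, and their Lipschitz constant is the only feature we match to applications.
- We do not settle the boundary $\lambda^2q=1$, the optimal dependence on $L$, or the group lower bound for $\sigma>g^{-1/\alpha}$.
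- When both failure layers act on the same sensor, our upper bounds apply, but the value of $q$ in Section 3 need not give the exact exponents.

## 7 Conclusion

For known Lipschitz dynamics with bounded states and independent Markov sensors, history compensates for failures as well in a large coupled system as in the worst scalar one, up to a constant. Below $\lambda^2q=1$, one model evaluation per step already gives long-run error $O(\sigma)$. Above that value the information is still present, but if one-way functions secure against circuits exist, efficient agents cannot always extract it.

## A Appendix

We write $\operatorname{clip}$ for the Euclidean projection onto the cube, which is 1-Lipschitz. Composing with it extends any Lipschitz map on the cube to the whole space.

### A.1 Proof of Theorem 5.4

The proof uses three lemmas. Write $P_x=N(x,s^2I_d)$. We use the standard variational formula
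$$\mathcal I_s(X\mid V)=\min_Q\ \mathbb E\,\mathrm{KL}(P_X\,\|\,Q_V).\tag{1}$$
The minimum is over probability kernels $Q$, and it is attained by the law of $X+sG$ given $V$.

**Lemma A.1 (Basic properties).**

- *(a) $\mathcal I_s(X\mid V,V')\le\mathcal I_s(X\mid V)$.*
- *(b) If $\mathbb E|X|^2\le b^2d$, then $\mathcal I_s(X\mid V)\le\frac d2\log(1+b^2/s^2)$.*
- *(c) If $s^2\ge s_1^2+s_2^2$, then $\mathcal I_s(X+X'\mid V)\le\mathcal I_{s_1}(X\mid V)+\mathcal I_{s_2}(X'\mid V)$, whatever the dependence between $X$ and $X'$.*
- *(d) If each $f(\cdot,v):\mathbb R^d\to\mathbb R^d$ is $\lambda$-Lipschitz, then $\mathcal I_{\lambda s}(f(X,V)\mid V)\le\mathcal I_s(X\mid V)$.*

*Proof.* Part (a) is immediate from (1). For (b), take $Q=N(0,(s^2+b^2)I_d)$. For (c), convolve the two optimal kernels with each other and with $N(0,(s^2-s_1^2-s_2^2)I_d)$. The bound follows because relative entropy is additive over products and does not increase under the summation map.

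The entropic Kneser–Poulsen theorem (Aishwarya and Li, 2024, Theorem 1.7) states that $h(T(X)+sG)\le h(X+sG)$ for every random vector $X$ and every 1-Lipschitz $T:\mathbb R^d\to\mathbb R^d$, where $h$ is differential entropy. For (d), apply it given $V=v$ with $T=f(\cdot,v)/\lambda$, subtract $h(sG)$, and average over $v$. ∎

**Lemma A.2 (Masks contract uncertainty).** *If $\mathbb P(M_i=0\mid X,V)\le q$ for all $i$, then*
$$\mathcal I_s(X\mid V,M,M\odot X)\le q\,\mathcal I_s(X\mid V).$$

*Proof.* Let $Z=X+sG$, and let $Q_i$ be the conditional law of $Z_i$ given $(V,Z_{<i})$. Put $K_i=\mathrm{KL}(N(X_i,s^2)\,\|\,Q_i)\ge0$. By the chain rule, $\mathcal I_s(X\mid V)=\sum_i\mathbb EK_i$.

Define a kernel by generating $z_1,\dots,z_d$ in order. If $M_i=1$, draw $z_i$ from $N(X_i,s^2)$. Otherwise draw it from $Q_i(\cdot\mid V,z_{<i})$. This kernel depends only on $(V,M,M\odot X)$, so (1) and the chain rule give
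$$\mathcal I_s(X\mid V,M,M\odot X)\le\sum_i\mathbb E[(1-M_i)K_i].\tag{2}$$
Each $K_i$ is a nonnegative function of $(X,V,G)$, and $G$ is independent of $(X,V,M)$. Hence $\mathbb E[(1-M_i)K_i]\le q\,\mathbb EK_i$. ∎

**Lemma A.3 (From uncertainty to error).** *Let $X$ be bounded and let $(X,V)$ be $\mathcal F$-measurable. Suppose that $\mathbb P(M_i=0\mid\mathcal F)\le q$ for all $i$, and that the masks of the parts $B_j$ of a partition are independent given $\mathcal F$. Let $\hat X$ be a fresh draw from the law of $X$ given $O=(V,M,M\odot X)$. Then*
$$\sum_j\mathbb P\big(|X_{B_j}-\hat X_{B_j}|>6s\big)\le\frac4{1-q}\,\mathcal I_s(X\mid V).$$

*Proof.* Let $\mu$ be the law of $X$ given $V$, and let $\kappa=(1-q)/2$. Define
$$N(x)=\#\{j:|X_{B_j}-x_{B_j}|>3s\},\qquad\mathcal E(x)=\frac{|M\odot(X-x)|^2}{8s^2}.$$
A part $B$ counted by $N(x)$ contributes to $\mathcal E(x)$ at least
$$\zeta=\frac{|M_B\odot(X-x)_B|^2}{|(X-x)_B|^2}\in[0,1].$$
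We have $\mathbb E[\zeta\mid\mathcal F]\ge1-q$ and $e^{-\zeta}\le1-\zeta/2$. Conditional independence of the parts then gives
$$\mathbb E\big[e^{\kappa N(x)-\mathcal E(x)}\mid\mathcal F\big]\le1\quad\text{for every }x.\tag{3}$$

Let $\nu(dx)=e^{-\mathcal E(x)}\mu(dx)/\mathcal Z$, where $\mathcal Z$ is the normalizing constant. This measure depends only on $O$. Draw $X^*\sim\nu$ with fresh randomness. By Jensen's inequality,
$$\kappa\int N\,d\nu\le\log\int e^{\kappa N-\mathcal E}d\mu-\log\mathcal Z.$$
The first term on the right has nonpositive expectation by (3). Also $\mathcal Z\ge b:=\int e^{-|X-x|^2/(8s^2)}\mu(dx)$. Therefore $\kappa\,\mathbb EN(X^*)\le-\mathbb E\log b$.

We next show that $-\mathbb E\log b\le\mathcal I_s(X\mid V)$, by the argument of Haussler and Opper (1997). Let $p_x$ be the density of $P_x$, and put $\bar p=\int p_x\,\mu(dx)$, $\psi=\int\sqrt{p_x}\,\mu(dx)$ and $Z=X+sG$. Since $\int\sqrt{p_xp_{x'}}=e^{-|x-x'|^2/(8s^2)}$, we have $b=\mathbb E[\psi(Z)/\sqrt{p_X(Z)}\mid X,V]$. Also $\mathcal I_s(X\mid V)=\mathbb E\log(p_X(Z)/\bar p(Z))$. Two applications of Jensen's inequality give
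$$\mathcal I_s(X\mid V)+\mathbb E\log b\ \ge\ \mathbb E\log\frac{\sqrt{p_X(Z)}\,\psi(Z)}{\bar p(Z)}\ \ge\ -\log\mathbb E\frac{\bar p(Z)}{\sqrt{p_X(Z)}\,\psi(Z)}=0.$$
The last equality holds because $\iint\bar p(z)\sqrt{p_x(z)}\,\psi(z)^{-1}\mu(dx)\,dz=1$.

Thus $\mathbb EN(X^*)\le\mathcal I_s(X\mid V)/\kappa$. Given $O$, the vectors $X,\hat X,X^*$ are independent and the first two have the same law. So $(\hat X,X^*)$ has the law of $(X,X^*)$. By the triangle inequality, the sum in the lemma is at most $2\,\mathbb EN(X^*)$. ∎

*Proof of Theorem 5.4.*

*Step 1: a recursion across the window.* Fix $t$ and put $m=L_t-1$. For $t-m\le r\le t$, let $V_r$ be the part of $H_t^L$ that precedes $Y_r$, and let $J_r(s)=\mathcal I_s(S_r\mid V_r)$. Thus $V_{r+1}=(V_r,Y_r,a_r)$. Lemma A.1(b) gives $J_{t-m}(s)\le\frac d2\log(1+s^{-2})$.

Suppose $s^2\ge\lambda^2s_1^2+s_2^2$. Split $S_{r+1}$ into $f_r(S_r,a_r)$ and the disturbance. Parts (c), (d) and (b) of Lemma A.1 give the first inequality below. Part (a) and Lemma A.2 give the second.
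$$J_{r+1}(s)\le\mathcal I_{s_1}(S_r\mid V_{r+1})+\frac d2\log\Big(1+\frac{\sigma^2}{s_2^2}\Big)\le qJ_r(s_1)+\frac d2\log\Big(1+\frac{\sigma^2}{s_2^2}\Big).$$

Take positive weights $w_0,\dots,w_{m-1}$ with sum at most $1/2$, and put $w_m=1/2$. Iterate the recursion, using the squared resolution $s^2\lambda^{-2k}\sum_{j=k}^mw_j$ at time $t-k$ for $k\ge1$. We obtain
$$\frac2dJ_t(s)\le\sum_{k=0}^{m-1}q^k\log\Big(1+\frac{\sigma^2\lambda^{2k}}{w_ks^2}\Big)+q^m\log\Big(1+\frac{2\lambda^{2m}}{s^2}\Big).\tag{4}$$

*Step 2: choose the weights.* We show that the sum in (4) can be made at most $C(\sigma/s)^\beta$. We may assume $\sigma>0$. Take $w_k=\frac18(1+|k-k_*|)^{-2}$ for $k<m$. For any real $k_*$ these weights sum to less than $1/2$.

If $\alpha>2$, take $k_*=0$. The sum is at most $8(\sigma/s)^2\sum_k(1+k)^2(q\lambda^2)^k$, and $q\lambda^2<1$.

If $\alpha<2$, take $k_*=\log_\lambda(s/\sigma)$, so that $q^{k_*}=(\sigma/s)^\alpha$. The sum is at most
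$$(\sigma/s)^\alpha\sum_{j\in\mathbb Z-k_*}q^j\log\big(1+8(1+|j|)^2\lambda^{2j}\big).$$
The terms with $j\ge0$ are at most $C(1+j)q^j$. Those with $j<0$ are at most $8(1+|j|)^2(q\lambda^2)^j$, and $q\lambda^2>1$. So the series is bounded uniformly in $k_*$.

*Step 3: integrate the tail.* Merge groups greedily into parts $B_j$ with $g\le|B_j|<3g$. Their masks remain conditionally independent. Let $R_j=|(S_t-\hat S_t)_{B_j}|/\sqrt{|B_j|}\le2$. By Cauchy–Schwarz,
$$\ell_t\le\int_0^2\tau(x)\,dx,\qquad\tau(x)=\sum_j\frac{|B_j|}d\,\mathbb P(R_j>x)\le1.$$
Apply Lemma A.3 with $s=x\sqrt g/6$, and then Steps 1 and 2:
$$\tau(x)\le\frac{12g}{(1-q)d}J_t\Big(\frac{x\sqrt g}6\Big)\le C\Big(\frac{\sigma_g}x\Big)^\beta+Cgq^m\log\Big(1+\frac{72\lambda^{2m}}{x^2}\Big).$$
Now $\int_0^2\min\{1,(\sigma_g/x)^\beta\}dx\le C\Phi(\sigma_g)$, and the logarithm integrates to at most $C(m+1)$. This proves the bound on $\ell_t$.

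*Step 4: convert to reward.* Telescoping the Bellman equation, as in Kakade and Langford (2002), gives
$$D=\sum_t\gamma^t\,\mathbb E[V^\pi_t(S_t)-Q^\pi_t(S_t,a_t)].$$
By Kantorovich–Rubinstein duality and Assumptions 5.2 and 5.3, the expectation at time $t$ is at most $L_QL_\pi d\,\ell_t$. Insert the bound on $\ell_t$ together with $\ell_t\le2$. The times before the window fills contribute the extra term $C\sum_t\min\{1,g(t+1)q^{t+1}\}\le C\log(2g)$. ∎

### A.2 Proof of Theorem 5.5

Let $\operatorname{tri}(y)=\operatorname{dist}(y,2\mathbb Z)$, applied coordinatewise. It is even, 2-periodic and 1-Lipschitz, and $\operatorname{tri}(N\operatorname{tri}(y))=\operatorname{tri}(Ny)$ for integers $N$.

Let $n_t$ be the least power of two with $n_t\ge\lambda^t$. Put $\rho_t=\lambda^t/n_t\in(1/2,1]$ and $N_t=n_{t+1}/n_t\in\mathbb N$. The map
$$T_t(x)=\rho_{t+1}\operatorname{tri}(N_tx/\rho_t)$$
is $\lambda$-Lipschitz and takes values in the cube. Summing a geometric series shows that, for $0<x\le1$,
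$$x\sum_{j=0}^J(q\lambda)^j\ge c\,\Phi(x)\qquad\text{whenever }J\ge0\text{ and }x\lambda^J\ge1/(2\lambda).\tag{5}$$

*Part (i).* Let $y_0=0$ and $y_{t+1}=N_ty_t+\sigma W_{t+1}$, with i.i.d. standard Gaussian $W_t$. Set $S_t=\rho_t\operatorname{tri}(y_t)$. By the symmetry of each coordinate of $W_{t+1}$, the law of $S_{t+1}$ given the past is that of $\rho_{t+1}\operatorname{tri}(N_tS_t/\rho_t+\sigma W_{t+1})$. So $S$ is Markov and satisfies Assumption 5.1 with $f_t=T_t$.

Let $1\le k\le t$. With probability $u(1-q)q^{k-1}$, sensor $i$ was last up at time $t-k$. On this event, condition on the masks, the agent's randomness and all noise variables except $W_{t-k+1,i}$. The action $a_t$ is then fixed, while $y_{t,i}$ is Gaussian with standard deviation
$$v=\sigma n_t/n_{t-k+1}\ge\sigma\lambda^{k-1}/2.$$

The sum of a unimodal density over a lattice of spacing 2 is at most $1/2$ plus its maximum. Hence $\operatorname{tri}(y_{t,i})$ has density at most $1+1/v$. A variable with density at most $K$ has mean distance at least $1/(4K)$ from any point. So the conditional error in coordinate $i$ is at least $\min\{1,v\}/16$, and
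$$\ell_t\ge c\sum_{j=0}^{t-1}q^j\min\{1,\sigma\lambda^j\}.$$
Keep the terms with $j\le J=\lfloor\log_\lambda(1/\sigma)\rfloor$ and apply (5).

*Part (ii).* Let $k=\lfloor\log_{1/q}g\rfloor$, so that $gq^k\ge1$ and $\lambda^k\le g^{1/\alpha}<\lambda^{k+1}$. Choose $\sigma'\in(\sigma/2,\sigma]$ such that $\eta=2\sigma'\lambda^k/\sqrt g$ is an integer power of two. Then $\sigma_g/\lambda\le\eta\le1$. Let $J$ be the largest integer with $n_J\eta\le1$. Let $\mathsf H$ be a $g\times g$ orthogonal Hadamard matrix, with entries $\pm g^{-1/2}$.

The system runs in cycles of length $k+J+2\le C\log(2/\sigma)$. Each cycle draws a fresh uniform $b\in\{\pm1\}^g$. With $y=\sigma'\lambda^k\mathsf Hb$, it visits
$$(\sigma'\lambda^jb,\,0)\quad\text{for }0\le j\le k,\qquad\text{then}\qquad(0,\,\rho_j\operatorname{tri}(n_jy))\quad\text{for }0\le j\le J.$$
The transitions within a cycle send $(x,x')$ to $(\operatorname{clip}(\lambda x),0)$, to $(0,\operatorname{tri}(\mathsf Hx))$, or to $(0,T_j(x'))$. The reset is the zero map plus the disturbance $(\sigma'b,0)$ with a new $b$. Thus Assumption 5.1 holds.

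Since $g$ is even, $y\in\eta\mathbb Z^g$. Flipping one sign of $b$ moves every coordinate of $y$ by $\pm\eta$. For $j\le J$, the lattice $n_j\eta\mathbb Z$ contains all break points of $\operatorname{tri}$. The flip therefore moves every coordinate of $\rho_j\operatorname{tri}(n_jy)$ by exactly $\lambda^j\eta$.

With probability $1-(1-uq^k)^g\ge1-e^{-u}$, some sensor $i\le g$ is down throughout the first stage. Independently, with probability $uq^j$, the shared chain is down at steps $0,\dots,j$ of the second stage. Given such masks, flipping $b_i$ preserves the law of $b$ and changes no observation up to that time. It moves the state by $g\lambda^j\eta$ in $\ell_1$, so the conditional error per sensor is at least $\lambda^j\eta/4$.

The expected loss in each cycle is therefore at least $c\,\eta\sum_{j\le J}(q\lambda)^j$. By (5) this is at least $c\,\Phi(\sigma_g)$. Divide by the cycle length. ∎

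### A.3 Proof of Theorem 5.6 and Corollary 5.7

*Proof of Theorem 5.6(a).* Let $e_t^2=\mathbb E|S_t-\hat S_t|^2/d$. Then $\ell_t\le e_t$ and $e_0\le\varepsilon$. We have
$$S_t-\hat S_t=(1-M_t)\odot\big(S_t-f_{t-1}(\hat S_{t-1},a_{t-1})\big),$$
and the second factor is $\mathcal F_t$-measurable. Assumption 5.1 and Minkowski's inequality give $e_t\le\sqrt q\,(\lambda e_{t-1}+\sigma)$. Iterating proves the claim. ∎

Part (b) uses two lemmas. The first is a standard fact about expander codes. We need the decoding radius to be nearly proportional to the redundancy.

**Lemma A.4 (High-rate codes).** *There is an absolute $c_0>0$ such that, for each $p\in(0,1]$, some rational $\delta$ with $c_0p/\log(2/p)\le\delta\le1$ has the following property. For all large $n$, there is a linear code $\mathcal C\subseteq\mathbb F_2^n$ with at most $pn/4$ parity checks in which $\delta n$ errors can be corrected in polynomial time, given the checks.*

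*Proof.* We use the following theorem (Sipser and Spielman, 1996; see Hoory et al., 2006, Section 12). Suppose each bit lies in $\Delta$ checks, and every set of $j$ bits with $1\le j\le j_0$ meets more than $3\Delta j/4$ checks. Then bit flipping corrects $j_0/2$ errors in polynomial time.

Let $\Delta=\lceil C_0\log(2/p)\rceil$ and $N=\lfloor pn/(4\Delta)\rfloor$. Take $\Delta$ blocks of $N$ checks, and put each bit in one uniformly random check of each block. A set of $j$ bits fails to expand only if at least $\Delta j/4$ of its choices repeat an earlier one. This has probability at most $2^{\Delta j}(j/N)^{\Delta j/4}$. For $j\le N/32$, the union bound over sets of size $j$ is at most
$$\Big[\frac{en}j\Big(\frac{16j}N\Big)^{\Delta/4}\Big]^j\le\Big[\frac{16en}N\,2^{1-\Delta/4}\Big]^j\le4^{-j},$$
provided $C_0$ is a large absolute constant. These bounds sum to less than 1, so we may take $j_0=\lfloor N/32\rfloor$. ∎

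**Lemma A.5 (A clock that preserves the Lipschitz constant).** *Let $f_0,\dots,f_k$ be $\lambda$-Lipschitz self-maps of $[-1,1]^n$. Let $w_0,\dots,w_k\in\mathbb R^{(k+1)n}$ be the indicators of consecutive blocks of length $n$, and let $\Pi$ be the cyclic block shift. Take $0<\eta\le1$ with $1+16\eta^2\le\lambda^2$, and put $\phi_j(w)=(1-4|w-w_j|^2/n)_+$. Then*
$$F(x,w)=\Big(\eta\sum_j\phi_j(w)f_j(\operatorname{clip}(x/\eta)),\ \Pi w\Big)$$
*is a $\lambda$-Lipschitz self-map of $[-1,1]^{(k+2)n}$. It sends $(\eta x,w_j)$ to $(\eta f_j(x),w_{j+1})$ for $x\in[-1,1]^n$, with indices modulo $k+1$.*

*Proof.* The $\phi_j$ have disjoint supports, which gives the range of $F$ and the last claim. Where $\phi=\phi_j$ is positive, $|\nabla\phi|=4\sqrt{(1-\phi)/n}$. Along a segment with velocity $(\dot x,\dot w)$, the first component of $F$ therefore has squared speed, almost everywhere, at most
$$\big(\phi\lambda|\dot x|+4\eta\sqrt{1-\phi}\,|\dot w|\big)^2\le\lambda^2|\dot x|^2+16\eta^2|\dot w|^2.$$
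Here we used Cauchy–Schwarz and $\phi^2+1-\phi\le1$. The second component adds $|\dot w|^2$, so the total is at most $\lambda^2(|\dot x|^2+|\dot w|^2)$. ∎

*Proof of Theorem 5.6(b).* Decrease $\lambda$ and increase $\theta$ slightly so that both are rational, while keeping $\lambda>1$ and $\theta<\lambda\sqrt q$.

Let $k$ be a large constant, fixed in Step 2, and put $p=uq^k$. Take $\mathcal C$ and $\delta$ from Lemma A.4. When a codeword is used as a real vector, we regard it as an element of $\{\pm1\}^n$. The dimension is $d=(k+2)n$, and we call the first $n$ coordinates *data coordinates*. Time is divided into cycles of $k+1$ steps.

*Step 1: extract a hidden seed.* Let $E_r$ be the set of data sensors that are down throughout cycle $r$. Each data sensor belongs to $E_r$ independently with probability $p$. For a set $E$, let $\mathcal C_E$ be the space of codewords over $\mathbb F_2$ supported in $E$. Then $\dim\mathcal C_E\ge|E|-pn/4$.

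Put $m=\lceil\sqrt n\rceil$. Given $K\in\mathbb F_2^{m\times n}$, call $E$ *good* if $\dim\mathcal C_E\ge pn/2$ and $K\mathcal C_E=\mathbb F_2^m$. By a Chernoff bound, the dimension condition fails for $E_r$ with probability $e^{-\Omega(n)}$. When it holds, a uniformly random $K$ fails to map $\mathcal C_{E_r}$ onto $\mathbb F_2^m$ with probability at most $2^{m-pn/2}$. All $E_r$ have the same law. We can therefore fix $K$ so that each $E_r$ is good with probability $1-e^{-\Omega(n)}$.

By Håstad et al. (1999), our assumption yields a polynomial-time generator $\mathsf{PRG}:\mathbb F_2^m\to\mathbb F_2^n$. Polynomial-size circuits distinguish its output on a uniform seed from a uniform string with advantage at most $n^{-\omega(1)}$. Let $\mathsf{Enc}:\mathbb F_2^n\to\mathcal C$ be a linear surjection, and define
$$\mathsf{Next}(z)=\mathsf{Enc}(\mathsf{PRG}(Kz)).$$

*Step 2: realize the update by a Lipschitz map.* For $j<k$, let $f_j(x)=\operatorname{clip}(\lambda x)$. For $z\in\mathcal C$, write $\bar x_z=\langle x,z\rangle/n$, and set
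$$h_z(x)=\bar x_z-\frac{|x-\bar x_zz|}{\sqrt{\delta n}},\qquad f_k(x)=\lambda^{-k}\sum_{z\in\mathcal C}\min\{1,\theta^{k+1}h_z(x)_+\}\,\mathsf{Next}(z).$$

Suppose $h_z(x)>0$. Then $\bar x_z>0$ and $|x-\bar x_zz|^2<\bar x_z^2\delta n$. Each coordinate with $x_iz_i\le0$ contributes at least $\bar x_z^2$ to the left side, so there are fewer than $\delta n$ such coordinates. Decoding the sign vector of $x$ therefore returns $z$. It follows that at most one summand of $f_k(x)$ is nonzero, that $f_k$ maps into the cube, and that $f_k$ can be evaluated in polynomial time.

Each $h_z$ is $2/\sqrt{\delta n}$-Lipschitz, and $|\mathsf{Next}(z)|=\sqrt n$. Any two points involve at most two summands. Since $\delta\ge c\,q^k/k$,
$$\operatorname{Lip}(f_k)\le\frac{4\theta^{k+1}}{\lambda^k\sqrt\delta}=O\bigg(\sqrt k\,\Big(\frac\theta{\lambda\sqrt q}\Big)^k\bigg).$$
This tends to 0 as $k\to\infty$, uniformly in $n$. Fix $k$ so that it is at most $\lambda$. Let $F_d$ be the map of Lemma A.5, with rational $\eta$.

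*Step 3: the trajectory.* Let $z_0$ be uniform in $\mathcal C$, and start at $(\eta\lambda^{-k}\varepsilon z_0,w_0)$. This is within $\varepsilon$ of $(0,w_0)$ in every coordinate. Put $z_{r+1}=\mathsf{Next}(z_r)$ and $A_r=\min\{1,\varepsilon\theta^{r(k+1)}\}$. We have $h_z(Az)=A$ and $A_{r+1}=\min\{1,\theta^{k+1}A_r\}$. By induction,
$$S_{r(k+1)+j}=(\eta\lambda^{j-k}A_rz_r,\ w_j),\qquad0\le j\le k.\tag{6}$$
In particular, the coordinates of $S_t$ are rationals with $O(t+1)$ bits.

*Step 4: a hybrid argument.* Fix an efficient agent and a time $t\le T(d)$, lying in cycle $R$. Consider the record
$$\mathcal R=\big(\text{masks of cycles }0,\dots,R;\ \ (z_r|_{E_r^c})_{r<R};\ \ z_R\big).$$
By (6), the observations up to time $t$ are efficiently computable from $\mathcal R$. They depend on $z_R$ only through $z_R|_{E_R^c}$. Define a test that runs the agent on these observations, picks a uniform data coordinate $i$, and accepts if $a_{t,i}z_{R,i}\le0$.

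For $0\le h\le R$, let hybrid $h$ be the law of $\mathcal R$ when $z_0,\dots,z_h$ are independent uniform codewords and the later ones are generated by $\mathsf{Next}$. Hybrid 0 is the true law.

Let $h<R$. In hybrid $h$, the record depends on $z_h$ only through $z_h|_{E_h^c}$ and $Kz_h$. Given the masks, the earlier codewords and $z_h|_{E_h^c}$, the word $z_h$ is uniform on a coset of $\mathcal C_{E_h}$. If $E_h$ is good, $Kz_h$ is therefore conditionally uniform. So replacing $Kz_h$ by an independent uniform seed changes the law of $\mathcal R$ by $e^{-\Omega(n)}$ in total variation.

Next replace the generator's output on that seed by a uniform string. The result is exactly hybrid $h+1$. This replacement changes the acceptance probability by $n^{-\omega(1)}$, uniformly in $t$ and $h$. Otherwise, hard-wiring the best $t$, $h$, masks and remaining randomness would give a polynomial-size distinguisher for $\mathsf{PRG}$.

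Since $R\le T(d)$, the acceptance probabilities in hybrids 0 and $R$ differ by $o(1)$, uniformly in $t$.

*Step 5: bound the loss.* In hybrid $R$, condition on the masks, the agent's randomness, the earlier codewords and $z_R|_{E_R^c}$. Then $a_t$ is fixed, and $z_R$ is uniform on a coset of $\mathcal C_{E_R}$. If $E_R$ is good, the support of this subspace has at least $pn/2$ coordinates, and on each of them $z_R$ is a uniform sign. So the test accepts with probability at least $p/4-o(1)$.

Under the true law, the test therefore accepts with probability at least $p/8$ for large $d$. By (6), a coordinate with $a_{t,i}z_{R,i}\le0$ has error at least $\eta\lambda^{-k}A_R$. Hence
$$\ell_t\ge\frac{p\,\eta\lambda^{-k}}{8(k+2)}A_R\ge c\min\{1,\varepsilon\theta^t\},$$
where the last step uses $0\le t-R(k+1)\le k$. ∎

*Proof of Corollary 5.7.* The first claim follows from Theorem 5.6(a). For the second, take $\theta=\varepsilon=1$ and $T(d)=d$ in Theorem 5.6(b). Every efficient agent then has $(1-\gamma)D\ge c(1-\gamma^{d+1})$ for large $d$. Since $\alpha<2$, Theorem 5.4 applies to the same tasks with $\sigma=0$, $g=1$ and $L_QL_\pi d=1$. ∎

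### A.4 Proof of Theorem 5.8

*Step 1: separate the new noise.* Let $J_t(s)=\mathcal I_s(S_t\mid H_t)$, so that $J_0=0$. For $t\ge1$, put $V=(H_{t-1},a_{t-1})$, $U=f_{t-1}(S_{t-1},a_{t-1})$ and $s'=\sqrt{s^2+\sigma^2}$. Use the notation of Lemma A.2 with $X=S_t=U+\sigma W_t$.

The variable $W_{t,i}$ is independent of $(M_t,U,V,Z_{<i})$. Averaging $K_i$ over it gives
$$\tfrac12\log(1+\sigma^2/s^2)+K_i',\qquad\text{where }K_i'=\mathrm{KL}\big(N(U_i,s'^2)\,\|\,Q_i\big).$$
Since $Z-U\sim N(0,s'^2I_d)$ is independent of $(U,V)$, the chain rule gives $\sum_i\mathbb EK_i'=\mathcal I_{s'}(U\mid V)$. By parts (d) and (a) of Lemma A.1, this is at most $J_{t-1}(s'/\lambda)$.

Each $K_i'$ is nonnegative and determined by $\mathcal F_t$ and $G$, so $\mathbb E[(1-M_{t,i})K_i']\le q\,\mathbb EK_i'$. Inequality (2) now yields
$$J_t(s)\le\frac{ud}2\log\frac{s^2+\sigma^2}{s^2}+q\,J_{t-1}(s'/\lambda).$$

*Step 2: induct.* The first term on the right is the $k=1$ term of the claimed sum. Since $(s'/\lambda)^2+v_k=(s^2+v_{k+1})/\lambda^2$, the induction hypothesis bounds the second term by the terms $k=2,\dots,t$.

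*Step 3: the case of equality.* Let $f_t(x,a)=\lambda x$. Let $k_i$ be the length of the current outage of sensor $i$, capped at $t$, with $k_i=0$ if the sensor is up. Given $H_t$, the coordinates of $S_t$ are independent Gaussians with variances $v_{k_i}$. Hence
$$J_t(s)=\frac12\sum_i\mathbb E\log\Big(1+\frac{v_{k_i}}{s^2}\Big)=\frac12\sum_i\sum_{k=1}^t\mathbb P(k_i\ge k)\log\frac{s^2+v_k}{s^2+v_{k-1}}.$$
For a $q$-chain, $\mathbb P(k_i\ge k)=uq^{k-1}$ for $1\le k\le t$, which gives equality. ∎
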